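# A short proof of the error bounds for transfer learning in the factor-augmented sparse linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the non-asymptotic $\ell_1$- and $\ell_2$-error bounds of Fu and Jiang (2025) for the oracle Trans-FARM estimator, a two-step Lasso for related regressions whose covariates are driven by latent factors. The existing proof shows that factors and loadings are estimated consistently up to a random rotation, and then expands their estimation errors. We replace this analysis by one matrix identity, which holds because the principal component projection commutes with the Gram matrix. Both Lasso steps are then handled by a single elementary inequality. The only probabilistic inputs are the inequalities of Hoeffding and Bernstein. We obtain the theorem under its original hypotheses, some of which turn out to be unnecessary, and with a slightly smaller $\ell_2$ bound.

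## 1 Introduction

A regression with few observations can often be estimated more accurately with the help of related datasets. In high dimensions, a common approach is to fit a Lasso using the auxiliary data and then correct it on the target data. It has been analyzed for a single proxy dataset (Bastani, 2021), for linear models with many sources (Li et al., 2022), and for generalized linear models (Tian and Feng, 2023).

These analyses assume well-conditioned designs. For covariates with strong common factors, Fan et al. (2024) introduced the factor-augmented regression model (FARM)

$$
y=f^\top\varphi+x^\top\beta+\mathcal E,\qquad x=Bf+u,
$$

in which the factor $f$ and the idiosyncratic component $u$ are unobserved. Fu and Jiang (2025) combined the two lines of work. Their Trans-FARM estimator removes the leading principal components from each dataset before running the two Lasso steps. Their main result, Theorem 3.1, bounds its error when the informative sources are known. Chai et al. (2026) have since studied a different, neural-network estimator for factor-augmented transfer. We know of no other proof of the Trans-FARM bounds.

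The main difficulty is that the principal component residual $\hat U$ of a data matrix $X=FB^\top+U$ is not exactly orthogonal to the true factors $F$. The theorem needs a sharp entrywise bound on $\hat U^\top F$. Following Bai (2003) and Fan et al. (2024), Fu and Jiang obtain it by aligning the estimated factors with $F$ through a random rotation matrix. Bai and Ng (2020) shorten such arguments by choosing other rotations.

We use no rotation. Let $M$ be the projection with $\hat U=MX$. Since $M$ commutes with $XX^\top$,

$$
\hat U^\top F\,(B^\top X^\top F)=\hat U^\top\hat U\hat U^\top MF-\hat U^\top UX^\top F. \tag{1.1}
$$

The square matrix $B^\top X^\top F$ has singular values of order $np$ and involves no estimated quantity. The right side is small enough that crude perturbation bounds give the sharp rate. The paper makes three contributions.

- **Factor Adjustment without Rotations.** Identity (1.1) and Weyl's inequality supply all the perturbation theory that the theorem needs (Lemma 2.1).
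- **One Inequality for Both Lasso Steps.** All error bounds follow from inserting different comparison vectors into Lemma B.3.
- **The Full Theorem from Textbook Tools.** No result on factor models or restricted eigenvalues is imported. The proof also gives the improvements listed in Remark 3.1.

Several ingredients are borrowed. Applying one power iteration to the true eigenspace, as (1.1) does, is the viewpoint of Abbe et al. (2020). Estimated projections are analyzed directly by Beyhum and Gautier (2020), and column by column by Agarwal et al. (2021). Centering the first step at the pooled population coefficient is due to Li et al. (2022). Lemma B.3 is a form of the basic inequality of Bickel et al. (2009). The passage from sparse vectors to all vectors in Lemma B.2 is as in Loh and Wainwright (2012), and we prove it with the sorted blocks of Candès et al. (2006). From Fu and Jiang (2025) and Fan et al. (2024) we keep the concentration estimates of Lemma B.1, the last step of Lemma 2.1, the decomposition of the score, and the comparison with $\beta$ that gives the $\ell_1$ bound.

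**Notation:** We write $L=\log p$, and $e_j$ for the $j$-th coordinate vector. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_1$ the largest absolute column sum, $\|\cdot\|_{\max}$ the largest absolute entry, and $\sigma_i(\cdot)$ the $i$-th largest singular value. For positive semidefinite $G$, put $\|v\|_G^2=v^\top Gv$. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\xi^2/t^2}\le2\}$; for a random vector, take the supremum over its projections on unit vectors. Both $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$. Positive constants $c,C$ depend only on the constants in the hypotheses and may change from line to line.

## 2 Preliminaries and Model Formulation

There are independent datasets $k=0,\dots,K$, of which $k=0$ is the target. Dataset $k$ has $n_k$ observations and satisfies

$$
Y^{(k)}=F_k\varphi^{(k)}+X^{(k)}w^{(k)}+\mathcal E^{(k)},\qquad X^{(k)}=F_kB_k^\top+U_k, \tag{2.1}
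$$

where $X^{(k)}\in\mathbb R^{n_k\times p}$ and $F_k\in\mathbb R^{n_k\times r_k}$. Only $X^{(k)}$ and $Y^{(k)}$ are observed. The arrays $F_k,U_k,\mathcal E^{(k)}$ are mutually independent, with i.i.d. centered rows $f_i^{(k)},u_i^{(k)},\mathcal E_i^{(k)}$. We have $\operatorname{cov}(f_i^{(k)})=I_{r_k}$ and write $\Sigma_k=\operatorname{cov}(u_i^{(k)})$. As in the theory of Fu and Jiang, the numbers $r_k$ are known and bounded.

Let $\hat P_k$ be the orthogonal projection onto the top $r_k$ eigenvectors of $X^{(k)}X^{(k)\top}$. The factor-adjusted data are

$$
\hat U_k=(I-\hat P_k)X^{(k)},\qquad \tilde Y^{(k)}=(I-\hat P_k)Y^{(k)}.
$$

**Assumption 1** (for dataset $k$). There are positive constants $v_0,C_B,\Upsilon$ and $\iota<1$ such that:

- (a) $\|(u_i^{(k)},f_i^{(k)})\|_{\psi_2}\le v_0$;
- (b) the eigenvalues of $B_k^\top B_k$ lie in $[p/C_B,\,C_Bp]$;
- (c) $\|B_k\|_{\max}\le\Upsilon$;
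- (d) $\lambda_{\min}(\Sigma_k)\ge\iota$ and $\|\Sigma_k\|_1\le1/\iota$.

Fu and Jiang also require that $B_k^\top B_k$ be diagonal, that $\|u_i^{(k)}\|_2^2$ obey a fourth-moment bound, and that products of coordinates of $u_i^{(k)}$ have variances bounded below. We do not need these conditions.

The effect of the factor adjustment is measured by

$$
\mathcal V_{n,p}=\frac np+\sqrt{\frac Ln}+\sqrt{\frac{nL}p}.
$$

**Lemma 2.1.** *Fix a constant $A\ge3$. Suppose that Assumption 1 holds for dataset $k$ and that $n_k\wedge p$ exceeds a sufficiently large constant. With probability at least $1-2e^{-cn_k}-Cp^{1-A}$,*

$$
\max_{j\le p}\|e_j^\top\hat U_k^\top F_k\|_2\lesssim\mathcal V_{n_k,p},\qquad
\|\hat U_k^\top\hat U_k-U_k^\top U_k\|_{\max}\lesssim L+\frac{n_k}p. \tag{2.2}
$$

**Remark 2.1.** The lemma, proved in Appendix B, assumes no relation between $n_k$ and $p$. This matters because Theorem 3.1 allows sources with $n_k<\log p$ as well as sources with $n_k\gg p$.

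## 3 Factor Augmented Transfer Learning

### 3.1 Oracle-Trans-FARM Estimation and Error Bounds

The parameter of interest is $\beta=w^{(0)}$. Let $\mathcal A\subseteq\{1,\dots,K\}$ be a known set of informative sources, and put

$$
\mathcal L=\{0\}\cup\mathcal A,\qquad m=|\mathcal L|,\qquad N=\sum_{k\in\mathcal L}n_k,\qquad n_{\min}=\min_{k\in\mathcal L}n_k.
$$

All sums over $k$ run over $\mathcal L$. The estimator consists of a transferring step and a debiasing step:

$$
\hat w\in\arg\min_w\Big\{\frac1{2N}\sum_k\|\tilde Y^{(k)}-\hat U_kw\|_2^2+\lambda_w\|w\|_1\Big\}, \tag{3.1}
$$

$$
\hat\beta\in\arg\min_\theta\Big\{\frac1{2n_0}\|\tilde Y^{(0)}-\hat U_0\theta\|_2^2+\lambda_\delta\|\theta-\hat w\|_1\Big\}. \tag{3.2}
$$

**Assumption 2.** The norms $\|\mathcal E_i^{(k)}\|_{\psi_2}$, $k\in\mathcal L$, are bounded by a constant.

**Assumption 3.** With $\bar\Sigma=\sum_k(n_k/N)\Sigma_k$, we have $\max_{k\in\mathcal L}\|\bar\Sigma^{-1}\Sigma_k\|_1\le C_1$.

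For $s\ge1$ and $\eta\ge0$, let $\Theta_{b_n}(s,\eta)$ be the class of models (2.1) that satisfy Assumptions 1–3 on $\mathcal L$ with fixed constants, together with

$$
\|\beta\|_0\le s,\qquad \|w^{(k)}-\beta\|_1\le\eta,\qquad \|\varphi^{(k)}\|_2\le b_{n,k}\qquad(k\in\mathcal L).
$$

The population counterpart of $\hat w$ is $\bar w=\sum_k(n_k/N)\bar\Sigma^{-1}\Sigma_kw^{(k)}$. Since $\bar w-\beta=\sum_k(n_k/N)\bar\Sigma^{-1}\Sigma_k(w^{(k)}-\beta)$, it satisfies

$$
\sum_kn_k\Sigma_k(w^{(k)}-\bar w)=0,\qquad \|\bar w-\beta\|_1\le C_1\eta. \tag{3.3}
$$

Write $\bar\eta=1\vee\eta$ and $\mu=\eta^2\wedge\eta\sqrt{L/n_0}$, and define the rates

$$
\mathcal R_1=s\bar\eta\sqrt{\frac LN}+\eta,\qquad
\mathcal R_2=\Big(1+\frac{sL}{n_0}\Big)\Big(\frac{s\bar\eta^2L}N+\mu\Big).
$$

**Theorem 3.1** (Fu and Jiang, 2025, Theorem 3.1). *Assume the following.*

- *(C1) $m\le(p\wedge n_{\min})^{C_K}$ for a constant $C_K>0$, and $s(mL/N+1/p)\le c_0$ for a sufficiently small constant $c_0>0$.*
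- *(C2) $\mathcal V_{n_0,p}b_{n,0}=O(\sqrt{n_0L})$, $\ \eta/p=O(\bar\eta\sqrt{L/N})$, and*
$$
\sum_k\Big(\mathcal V_{n_k,p}b_{n,k}+\sqrt{n_kL/p}+\bar\eta L\Big)=O\big(\bar\eta\sqrt{NL}\big).
$$
- *(C3) Each of $L/n_0$, $\ n_0/(pL)$, $\ \bar\eta\sqrt{n_0/N}$, $\ \eta\sqrt{L/n_0}$ and $\mathcal R_2$ is $O(1)$.*

*Let $\lambda_w=C_w\bar\eta\sqrt{L/N}$ and $\lambda_\delta=C_\delta\sqrt{L/n_0}$, where $C_w,C_\delta$ are sufficiently large constants. Then, for every model in $\Theta_{b_n}(s,\eta)$,*

$$
\|\hat\beta-\beta\|_1\le C\mathcal R_1\qquad\text{and}\qquad\|\hat\beta-\beta\|_2^2\le C\mathcal R_2
$$

*with probability at least $1-2me^{-cn_{\min}}-me^{-cp}-8p^{-100}$.*

Conditions (C1)–(C3) are the original hypotheses, regrouped. The proof is in Appendix A.

**Remark 3.1.** The proof gives the larger probability $1-2me^{-cn_{\min}}-p^{-100}$ and the smaller bound

$$
\|\hat\beta-\beta\|_2^2\lesssim\Big(1+\frac{sL}{n_0}\Big)\frac{s\bar\eta^2L}N+\mu. \tag{3.4}
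$$

Thus the factor $1+sL/n_0$, which may diverge, does not multiply the heterogeneity term $\mu$. The proof does not use $\mathcal R_2=O(1)$, the bound $m\le n_{\min}^{C_K}$, or the summand $\sqrt{n_kL/p}$ in (C2).

### 3.2 Comparison with the Original Proof

The original proof rests on eight lemmas, numbered 2.1 and B.1–B.7 in that paper. The table shows what replaces its main parts.

| Task | Fu and Jiang (2025) | This paper |
|---|---|---|
| Principal components | Consistency of estimated factors and loadings; bounds on sample eigenvalues and on $H$, $H^{-1}$, $H^\top H-I$ for a rotation $H$ | Weyl's inequality |
| Bound on $\hat U^\top F$ | Five-term expansion following Fan et al. (2024) | Identity (1.1) |
| Regression noise | Separate expansion of $(\hat U-U)^\top\mathcal E$ | Hoeffding's inequality given the design |
| Restricted eigenvalues | Three lemmas, based on Tian and Feng (2023), Negahban et al. (2009), and Loh and Wainwright (2012) | One two-sided bound, proved in full |
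| Debiasing step | A cross-term estimate, an auxiliary event, a case distinction, and a separate $\ell_1$ argument | Three substitutions into (A.4) |

## 4 Conclusion

The Trans-FARM error bounds depend on two properties of the principal component projection. It commutes with $XX^\top$, and its residual has spectral norm at most $\|U\|_2$. With these, sub-Gaussian concentration and the basic inequality of the Lasso prove the whole theorem. The minimax lower bound, source detection and inference results of Fu and Jiang are separate statements and are not treated here.

## Appendix A Proof of Main Results

The auxiliary lemmas used here are proved in Appendix B. Define

$$
G=\frac1N\sum_k\hat U_k^\top\hat U_k,\qquad
z=\frac1N\sum_k\hat U_k^\top(\tilde Y^{(k)}-\hat U_k\bar w),\qquad
\tau=\frac{mL}N+\frac1p.
$$

Let $G_0,z_0,\tau_0$ be the same quantities for the target alone, that is, with $\mathcal L=\{0\}$ and $\bar w=\beta$. Up to additive constants, the squared losses in (3.1) and (3.2) equal

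$$
\tfrac12\|w-\bar w\|_G^2-z^\top w\qquad\text{and}\qquad\tfrac12\|\theta-\beta\|_{G_0}^2-z_0^\top\theta.
$$

### A.1 Proof of Theorem 3.1

By (C1), $p\ge1/c_0$ is large. We may also assume that $n_{\min}$ exceeds any fixed constant, since otherwise the claimed probability is negative for small $c$. Conditions (C1) and (C3) give $\tau,\tau_0\lesssim1$.

Take $A=C_K+103$ and apply Lemma 2.1 to each $k\in\mathcal L$. Apply Lemma B.2 once to $\mathcal L$, and once to the target alone with $\eta=0$. The total failure probability is at most

$$
2me^{-cn_{\min}}+Cmp^{1-A}+Cp^{2-A}\le2me^{-cn_{\min}}+p^{-100}.
$$

The rest of the proof is deterministic. The eigenvalues of $\bar\Sigma$ and $\Sigma_0$ lie in $[\iota,1/\iota]$, so Lemma B.2(i) gives, for all $v$,

$$
\|v\|_2^2\lesssim\|v\|_G^2+\tau\|v\|_1^2, \tag{A.1}
$$

$$
\|v\|_2^2\lesssim\|v\|_{G_0}^2+\tau_0\|v\|_1^2\lesssim\|v\|_2^2+\tau_0\|v\|_1^2. \tag{A.2}
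$$

By (C2), each of $\eta mL/N$, $\eta/p$ and $N^{-1}\sum_k\mathcal V_{n_k,p}b_{n,k}$ is $O(\bar\eta\sqrt{L/N})$, and $\mathcal V_{n_0,p}b_{n,0}/n_0\lesssim\sqrt{L/n_0}$. Hence $\eta\tau\lesssim\lambda_w$. For large $C_w,C_\delta$, Lemma B.2(ii) gives $\|z\|_\infty\le\lambda_w/2$ and $\|z_0\|_\infty\le\lambda_\delta/2$, so Lemma B.3 applies to both steps. Put $R=s\lambda_w+\eta\lesssim\mathcal R_1$.

**Step 1: The transferring step.** Let $h=\hat w-\bar w$ and $x=\sqrt s\|h\|_2+C_1\eta$. Split the coordinates according to the support of $\beta$ and use (3.3) to get $\sum_j(|\bar w_j|\wedge|h_j|)\le x$. Lemma B.3 with $a=0$ and $v=\theta^*=\bar w$ then yields

$$
\|h\|_G^2+\lambda_w\|h\|_1\le4\lambda_wx.
$$

So $\|h\|_1\le4x$, and (A.1) gives $\|h\|_2^2\lesssim\lambda_wx+\tau x^2$. Therefore

$$
x^2\le2s\|h\|_2^2+2C_1^2\eta^2\le C(s\lambda_wx+s\tau x^2+\eta^2),
$$

where $C$ does not depend on $c_0$. Since $s\tau\le c_0$ is small, the middle term can be absorbed, and $x\lesssim R$. Also $\tau R=s\tau\lambda_w+\eta\tau\lesssim\lambda_w$. Thus

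$$
\|h\|_1\lesssim R,\qquad\|h\|_2^2\lesssim\lambda_wR. \tag{A.3}
$$

**Step 2: The debiasing step.** Let $\Delta=\hat\beta-\beta$. Lemma B.3 with $a=\hat w$ and $\theta^*=\beta$ shows that, for every $v$,

$$
\|\Delta\|_{G_0}^2+\lambda_\delta\|\hat\beta-v\|_1\le\|v-\beta\|_{G_0}^2+4\lambda_\delta\|v-\hat w\|_1. \tag{A.4}
$$

We make three choices of $v$ and bound the right side by (3.3), (A.2) and (A.3). Note that $\hat w-\beta=h+(\bar w-\beta)$.

$$
\begin{aligned}
v&=\beta: & \|\Delta\|_1&\le4\|\hat w-\beta\|_1\lesssim R,\\
v&=\hat w: & \|\Delta\|_{G_0}^2&\le\|\hat w-\beta\|_{G_0}^2\lesssim\lambda_wR+\tau_0R^2+\eta^2,\\
v&=\beta+h: & \|\Delta\|_{G_0}^2&\le\|h\|_{G_0}^2+4C_1\eta\lambda_\delta\lesssim\lambda_wR+\tau_0R^2+\eta\lambda_\delta.
\end{aligned}
$$

The first line is the $\ell_1$ bound. Combining it with the smaller of the other two in (A.2) gives

$$
\|\Delta\|_2^2\lesssim\lambda_wR+\tau_0R^2+\mu. \tag{A.5}
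$$

**Step 3: The rate.** Condition (C3) gives $\lambda_w\lesssim\sqrt{L/n_0}$, $\ \tau_0\lesssim L/n_0$ and $\eta^2L/n_0\lesssim\mu$. The first of these, together with $\eta\lambda_w\le\lambda_w^2+\eta^2$, implies $\eta\lambda_w\lesssim\lambda_w^2+\mu$. Hence

$$
\lambda_wR\lesssim s\lambda_w^2+\mu,\qquad\tau_0R^2\lesssim\frac{sL}{n_0}\,s\lambda_w^2+\mu.
$$

Substituting into (A.5) proves (3.4), whose right side is at most $\mathcal R_2$. ∎

## Appendix B Proof of Auxiliary Lemmas

We use Weyl's inequality $|\sigma_i(S+T)-\sigma_i(S)|\le\|T\|_2$ and two standard concentration bounds. Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be independent and centered, with $\|\xi_i\|_{\psi_2}\lesssim1$. They need not be identically distributed. For $t>0$, each of the following holds with probability at least $1-2e^{-t}$:

$$
\Big|\sum_ia_i\xi_i\Big|\lesssim\|a\|_2\sqrt t\qquad(d=1,\ a\in\mathbb R^n\text{ fixed}), \tag{B.1}
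$$

$$
\Big\|\sum_i\big(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top\big)\Big\|_2\lesssim\sqrt{n(d+t)}+d+t. \tag{B.2}
$$

The first is Hoeffding's inequality (Vershynin, 2018, Theorem 2.6.3). The second is Bernstein's inequality (ibid., Theorem 2.8.1) for $\sum_i(v^\top\xi_i)^2$, with a union bound over a $1/4$-net of the unit sphere of size at most $9^d$; see also Vaswani and Nayer (2016, Theorem 2.1).

Until Lemma B.2 we work with one dataset and omit the index $k$. A subscript $j$ on a matrix denotes its $j$-th column. Since $p$ is large, $1\le L\le p$. The first lemma involves no estimated quantity.

**Lemma B.1.** *Under the conditions of Lemma 2.1, with probability at least $1-2e^{-cn}-Cp^{1-A}$,*

$$
\tfrac n2I\preceq F^\top F\preceq\tfrac{3n}2I,\qquad\|UB\|_2^2\lesssim np,\qquad\|U\|_2^2\lesssim n+p,\qquad\max_j\|U_j\|_2^2\lesssim n+L, \tag{B.3}
$$

*and, for all $j\le p$,*

$$
\|U_j^\top F\|_2\lesssim\sqrt{nL},\qquad
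\|U_j^\top UB\|_2\lesssim n+\sqrt{npL},\qquad
\|U_j^\top UU^\top F\|_2\lesssim(n+p)\sqrt{nL}. \tag{B.4}
$$

*Proof.* The vectors $g_i=(f_i,B^\top u_i/\sqrt p)$ and $(u_{ij},g_i)$ have bounded dimension and bounded sub-Gaussian norm. Apply (B.2) three times:

- to $g_i$, with $t=cn$ and $c$ small, which gives the first two bounds in (B.3);
- to $u_i$, with $t=AL$, which gives the third;
- to $(u_{ij},g_i)$ for each $j$, with $t=AL$, which gives the fourth.

If $n<L$, then $\|U_j\|_2\lesssim\sqrt L$, and (B.4) follows from (B.3) by submultiplicativity.

If $n\ge L$, the deviation in the third application is $O(\sqrt{nL})$. The relevant means satisfy $\mathbb Eu_{ij}f_i=0$ and $\|\mathbb Eu_{ij}B^\top u_i\|_2=\|B^\top\Sigma e_j\|_2\le\sqrt r\,\Upsilon/\iota$. This gives the first two bounds in (B.4). For the last, condition on $U$ and apply (B.1) to each column of $F$, with $t=AL$ and $a=UU^\top U_j$. Here $\|a\|_2\lesssim(n+p)\sqrt n$ by (B.3). A union bound completes the proof. ∎

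**Proof of Lemma 2.1.** Work on the event of Lemma B.1, and put $M=I-\hat P$ and $D=\hat U-U$.

**Step 1: Crude bounds.** Since $FB^\top$ has rank $r$, Weyl's inequality gives $\|\hat U\|_2=\sigma_{r+1}(X)\le\|U\|_2$. From $MFB^\top=\hat U-MU$ we obtain

$$
\|MF\|_2\le\frac{2\|U\|_2}{\sigma_r(B)}\lesssim\sqrt{1+n/p}. \tag{B.5}
$$

As $n$ and $p$ are large, $\sigma_r(\hat PF)\ge\sigma_r(F)-\|MF\|_2\ge\sqrt n/2$. The columns of $\hat PF$ therefore span the range of $\hat P$, and

$$
\tfrac12\sqrt n\,\|\hat PU_j\|_2\le\|F^\top\hat PU_j\|_2\le\|F^\top U_j\|_2+\|MF\|_2\|U_j\|_2.
$$

Now $D_j=MFB^\top e_j-\hat PU_j$ and $\|B^\top e_j\|_2\lesssim1$, so

$$
\|D_j\|_2^2\lesssim L+\Big(1+\frac np\Big)\Big(1+\frac Ln\Big)\lesssim L+\frac np. \tag{B.6}
$$

In particular, $\|\hat U_j\|_2\le\|U_j\|_2+\|D_j\|_2\lesssim\sqrt{nL}$.

**Step 2: The bound on $\hat U^\top F$.** Put

$$
\Gamma=B^\top X^\top F=B^\top BF^\top F+(UB)^\top F,\qquad
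Z=UX^\top F=UBF^\top F+UU^\top F.
$$

By (B.3), $\sigma_r(\Gamma)\ge cnp-Cn\sqrt p\gtrsim np$ and $\|Z\|_2\lesssim n\sqrt{np}+p\sqrt n$.

We have $F\Gamma=(X-U)X^\top F=XX^\top F-Z$. The projection $M$ commutes with $XX^\top$, so $MXX^\top=\hat U\hat U^\top M$. Multiplying by $\hat U^\top=\hat U^\top M$ gives (1.1), whose $j$-th row is

$$
\hat U_j^\top F\,\Gamma=\hat U_j^\top\hat U\hat U^\top MF-D_j^\top Z-U_j^\top Z.
$$

We bound the three terms by (B.5), (B.6) and (B.4), respectively:

$$
\begin{aligned}
\frac{\|\hat U_j^\top\hat U\hat U^\top MF\|_2}{np}&\lesssim\frac{\sqrt{nL}\,(n+p)\sqrt{1+n/p}}{np}\lesssim\sqrt{\frac Ln}+\frac np\sqrt{\frac Lp},\\
\frac{\|D_j^\top Z\|_2}{np}&\lesssim\Big(\sqrt L+\sqrt{\frac np}\Big)\Big(\sqrt{\frac np}+\frac1{\sqrt n}\Big)=\mathcal V_{n,p}+\frac1{\sqrt p},\\
\frac{\|U_j^\top Z\|_2}{np}&\lesssim\frac{n(n+\sqrt{npL})+(n+p)\sqrt{nL}}{np}=\mathcal V_{n,p}+\frac{\sqrt{nL}}p.
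\end{aligned}
$$

Each right side is at most $2\mathcal V_{n,p}$. Since $\sigma_r(\Gamma)\gtrsim np$, the first bound in (2.2) follows.

**Step 3: The Gram matrix.** Since $\hat U^\top\hat U=\hat U^\top X$, we have $\hat U^\top D=\hat U^\top FB^\top$. By Step 2, its entries are $O(\mathcal V_{n,p})$, and $\mathcal V_{n,p}\le2(L+n/p)$. The second bound in (2.2) now follows from (B.6) and

$$
\hat U^\top\hat U-U^\top U=\hat U^\top D+D^\top\hat U-D^\top D.\qquad∎
$$

**Lemma B.2.** *Fix $A\ge3$ and a model in $\Theta_{b_n}(s,\eta)$, with $p\ge3$. Outside an event of probability at most $Cp^{2-A}$, the following hold whenever (2.2) holds for all $k\in\mathcal L$.*

*(i) For all $v\in\mathbb R^p$, $\ |v^\top(G-\bar\Sigma)v|\le\frac\iota2\|v\|_2^2+C\tau\|v\|_1^2$.*

*(ii) If $\tau\lesssim1$, then $\|z\|_\infty\lesssim\bar\eta\sqrt{L/N}+\eta\tau+N^{-1}\sum_k\mathcal V_{n_k,p}b_{n,k}$.*

*Proof.* (i) Let $E=N^{-1}\sum_kU_k^\top U_k-\bar\Sigma$. By (2.2), $\|G-\bar\Sigma-E\|_{\max}\lesssim\tau$, so it suffices to treat $E$.

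For an integer $q\ge1$, let $\epsilon$ be the largest spectral norm of a principal submatrix of $E$ of order at most $2q$. There are at most $p^{2q}$ such submatrices. By (B.2) with $t=AqL$, outside an event of probability at most $2p^{2-A}$,

$$
\epsilon\le C\Big(\sqrt{\frac{qL}N}+\frac{qL}N\Big)\le\frac\iota8+C_2\frac{qL}N,
$$

where $C_2$ does not depend on $q$. Choose $q=\lceil\iota N/(8C_2L)\rceil$. Then $\epsilon\le\iota/4+C_2L/N$ and $\epsilon/q\le2C_2L/N$.

Sort the coordinates of $v$ by decreasing absolute value, and cut them into consecutive blocks $J_1,J_2,\dots$ of size $q$, the last possibly smaller. Then $\|v_{J_{l+1}}\|_2\le\|v_{J_l}\|_1/\sqrt q$. Expanding over pairs of blocks and using $\|v\|_2\le\|v\|_1$,

$$
|v^\top Ev|\le\epsilon\Big(\sum_l\|v_{J_l}\|_2\Big)^2\le2\epsilon\|v\|_2^2+\frac{2\epsilon}q\|v\|_1^2\le\frac\iota2\|v\|_2^2+6C_2\frac LN\|v\|_1^2.
$$

(ii) Let $d_k=w^{(k)}-\bar w$, so that $\|d_k\|_1\lesssim\eta$ by (3.3). Model (2.1) gives

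$$
z=\frac1N\sum_k\Big\{\hat U_k^\top\mathcal E^{(k)}+\hat U_k^\top F_k\varphi^{(k)}+(\hat U_k^\top\hat U_k-U_k^\top U_k)d_k+U_k^\top U_kd_k\Big\}.
$$

We bound the $j$-th coordinate of each of the four averages, taking $t=AL$.

- Given all $F_k$ and $U_k$, (B.1) bounds the first by $C\sqrt{G_{jj}L/N}$. By (i), $G_{jj}\lesssim1$.
- By (2.2), the second is $O(N^{-1}\sum_k\mathcal V_{n_k,p}b_{n,k})$ and the third is $O(\eta\tau)$.
- The fourth has mean zero by (3.3), and it vanishes if $\eta=0$. Otherwise, apply (B.2) to the $N$ vectors $(u_{ij}^{(k)},d_k^\top u_i^{(k)}/\eta)\in\mathbb R^2$. This bounds it by $C\eta(\sqrt{L/N}+L/N)$, and $L/N\le\tau$.

A union bound over $j$ completes the proof. ∎

**Lemma B.3.** *Let $Q$ be positive semidefinite, let $\theta^*,a,\zeta\in\mathbb R^p$, and suppose that $\|\zeta\|_\infty\le\lambda/2$. If $\hat\theta$ minimizes $\frac12\|\theta-\theta^*\|_Q^2-\zeta^\top\theta+\lambda\|\theta-a\|_1$, then for every $v\in\mathbb R^p$,*

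$$
\|\hat\theta-\theta^*\|_Q^2+\lambda\|\hat\theta-v\|_1\le\|v-\theta^*\|_Q^2+4\lambda\sum_j\big(|v_j-a_j|\wedge|\hat\theta_j-v_j|\big).
$$

*Proof.* Put $x=v-a$ and $y=\hat\theta-v$. Comparing the objective at $\hat\theta$ and at $v$, and using $2\zeta^\top y\le\lambda\|y\|_1$, gives

$$
\|\hat\theta-\theta^*\|_Q^2\le\|v-\theta^*\|_Q^2+\lambda\|y\|_1+2\lambda(\|x\|_1-\|x+y\|_1).
$$

By the triangle inequality, $|x_j|-|x_j+y_j|$ is at most both $|y_j|$ and $2|x_j|-|y_j|$. It is therefore at most $2(|x_j|\wedge|y_j|)-|y_j|$. Summing over $j$ proves the claim. ∎
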